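# Four responses per user: optimal goodness-of-fit testing for the Rasch model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two responses per user suffice to estimate the item parameters of the Rasch model. This paper determines how much data is needed to check the model itself. There are $n$ users and $m\le n$ items, responses are sampled at rate $p$, and the alternative is an arbitrary matrix of response probabilities. We introduce the paired-pairs test and prove three results. First, when $np^2\le 1$, the smallest detectable misfit in spectral norm has order exactly $(nmp^2)^{-1/4}$. The test attains this rate with four responses per user, although no ability can then be estimated consistently. Second, three responses per user are not enough, however many users there are. Among analytic links, only the logistic one can be tested with four responses, and the probit link cannot be tested with any bounded number. Third, for a bounded number of responses per user, the same test is minimax optimal in root-mean-square distance against low-rank, smooth multidimensional, and monotone item response models.

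## 1 Introduction

Item response theory explains the answers of users to items through latent traits. Write $P_{ti}$ for the probability that user $t$ gives the response $X_{ti}=1$ to item $i$. The Rasch model (Rasch, 1960) asserts that

$$P_{ti}=\sigma(\theta_i-\zeta_t),\qquad \sigma(x)=\frac{e^x}{1+e^x}, \tag{1}$$

for item difficulties $\theta_i$ and user abilities $\zeta_t$. Under (1), two items can be compared without knowing who answered them. Yang and Ma (2024) used this to build a nearly rate-optimal estimator of $\theta$ that needs only two responses per user.

Such a guarantee depends on (1) being true. The model fails if items differ in discrimination, if they measure a second trait, or if they behave differently in some unobserved group of users. Tests of fit are therefore a standard part of a Rasch analysis. For sparse data, their theory is incomplete in three ways.

- **Large item pools.** The classical chi-square tests are justified with the number of items held fixed. In a sparse design, most pairs of items have no user in common.
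- **Unknown abilities.** With a few responses per user, $\zeta_t$ cannot be estimated consistently. Fitted residuals then carry errors of constant size.
- **Power.** To our knowledge, it is not known how large a departure from (1) must be before it can be detected.

This leads to the question studied here.

*How many responses per user are needed to verify the Rasch model, and what is the smallest misfit that sparse data can reveal?*

### 1.1 Main contributions

We answer both parts with the paired-pairs test (PP test). It pairs each user's responses at random and computes a residual for each pair that is free of the ability. It then multiplies residuals within a user and compares these products across users.

- **The minimax rate.** We determine the minimax separation rate with no structural assumption on the alternative and no logarithmic loss (Theorems 1 and 2). The $n+m$ unknown parameters cost only a constant factor. The statistic also measures the amount of misfit, up to constants.
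- **Four responses.** Testing is possible with four responses per user and impossible with three. This property characterizes the Rasch model among one-parameter models with an analytic link (Theorem 3).
- **Structured alternatives.** Without further tuning, the test attains the optimal root-mean-square rates against three standard classes of models when the number of responses per user is bounded (Theorem 4). Against Mokken's monotone model the rate is $(np)^{-1/5}$.

### 1.2 Prior art

**Estimation from sparse responses.** Nguyen and Zhang (2022) adapted Rank Centrality (Negahban, Oh and Shah, 2017) to the Rasch model. Yang and Ma (2024) introduced random disjoint pairing, and Yang and Ma (2026) combined it with Rank Centrality. Peng et al. (2025) analyzed the joint maximum likelihood estimator. All of these assume (1). We borrow the random pairing, and our pilot estimator uses the Rank Centrality balance equations.

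**Tests of the Rasch model.** Classical tests include those of Andersen (1973) and Glas (1988), and the limited-information tests of Maydeu-Olivares and Joe (2005). Ponocny (2001) calibrates statistics by conditioning on the margins, which controls the level in small samples. These works give no minimax power guarantee. Chamberlain (2010) showed that two observations per person single out the logistic link for identification. Theorem 3 is a counterpart for testing.

**Tests of comparison models.** Seshadri and Ugander (2019), Makur and Singh (2024), and Singh and Davidov (2026) study the fit of choice and paired comparison models. Makur and Singh are closest to us, since their minimax test for the Bradley–Terry–Luce model also uses the residuals of the balance equations. Applying such a test to pooled pair counts cannot verify the Rasch model; see Proposition 1.

**Four-cycle statistics.** Four-cycle counts are classical in the theory of quasirandom graphs (Chung, Graham and Wilson, 1989). Related statistics are used in covariance testing (Cai and Ma, 2013), spectrum estimation (Khetan and Oh, 2019), and network testing (Jin, Ke and Luo, 2021). The quantity $nmp^2$ also governs detection in the bipartite block model (Florescu and Perkins, 2016). The new step here is a residual matrix that eliminates the abilities, controls the distance to the model, and has a Gram matrix estimable from four responses. Our rate lower bounds use the second-moment method (Ingster and Suslina, 2003).

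**Notation.** For a vector or array $x$, let $|x|_q$ be the $q$-th root of the *average* of the $q$-th powers of its absolute entries. We write $\circ$ for the entrywise product, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the usual operator and Frobenius norms. For $A\in\mathbb R^{n\times m}$, let $\|A\|_{(q)}$ be the $\ell_q$ norm of the singular values of $A/\sqrt{nm}$. Thus $\|A\|_{(2)}$ is the root-mean-square (RMS) entry and $\|A\|_{(\infty)}$ is the normalized spectral norm. The cut norm is
$$\|A\|_\square=\frac1{nm}\max_{I\subseteq[n],\,J\subseteq[m]}\Big|\sum_{t\in I,\,i\in J}A_{ti}\Big|.$$
These norms satisfy $\|A\|_\square\le\|A\|_{(\infty)}\le\|A\|_{(4)}\le\|A\|_{(2)}$. Distances to a set carry the same subscripts.

## 2 Problem setup and new test

### 2.1 Problem setup

Let $P\in[0,1]^{n\times m}$ be arbitrary, and let $X_{ti}\sim\mathrm{Bernoulli}(P_{ti})$ be independent. We observe the responses of user $t$ on a set $S_t\subseteq[m]$. The sets are independent of one another and of $X$. We consider the two schemes of Yang and Ma (2024), and write $k=mp$ in both.

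- **Fixed length:** $S_t$ is a uniformly random set of size $k$.
- **Bernoulli:** each item belongs to $S_t$ independently with probability $p$.

We assume $n\ge m\ge4$. Under Bernoulli sampling, the case $n<m$ follows by exchanging users and items. Put

$$N=nmp^2,\qquad \varepsilon_0=\Big(\frac1N+\frac1m\Big)^{1/4}.$$

Let $\mathcal R$ be the set of all matrices (1), where $\zeta_t=\pm\infty$ is allowed. For $\kappa>1$, let $\mathcal R_\kappa$ consist of those with $\max_{t,i}|\theta_i-\zeta_t|\le\log\kappa$. Given a class $\mathcal P$ and a distance, we test

$$H_0:\ P\in\mathcal R_\kappa\qquad\text{against}\qquad H_1:\ P\in\mathcal P,\ \operatorname{dist}(P,\mathcal R)\ge\varepsilon .$$

Fix $\delta\in(0,1/4]$. The *minimax separation* $\varepsilon^\star(\mathcal P)$ is the infimum of the $\varepsilon$ for which some test has both error probabilities at most $\delta$, uniformly over the two hypotheses. We omit $\mathcal P$ when it is all of $[0,1]^{n\times m}$. Unless stated otherwise, constants $c,C$ depend only on $\kappa$ and $\delta$.

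### 2.2 The paired-pairs test

Let $K=\max\{2,\lfloor k/2\rfloor\}$, $\pi=\frac13\mathbb P(|S_t|\ge2K)$, and $\Omega=[\kappa^{-3},\kappa^3]^m$. For an $m\times m$ matrix $B$, define
$$\mathcal L(B,\omega)=B\omega-\omega\circ(B^\top\mathbf 1).$$

---

**Algorithm 1: Paired-pairs test**

1. Discard users with fewer than $2K$ responses. Assign each remaining user independently and uniformly to one of three groups $U_1,U_2,U_3$. Arrange $2K$ randomly chosen items of $S_t$ at random into ordered pairs $(i_{ts},j_{ts})$, $s\in[K]$.

2. For $g=1,2$, form
$$\widehat A_g=\frac{m-1}{\pi nK}\sum_{t\in U_g}\sum_{s}X_{ti_{ts}}(1-X_{tj_{ts}})\,e_{i_{ts}}e_{j_{ts}}^\top .$$

3. Let $\widetilde\omega$ minimize $|\mathcal L(\widehat A_1,\omega)|_1$ over $[\kappa^{-1},\kappa]^m$. For each $i$, let $\widehat\omega_i$ minimize $|(\widehat A_2\widetilde\omega)_i-w(\widehat A_2^\top\mathbf 1)_i|$ over $w\in[\kappa^{-3},\kappa^3]$.

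4. For $t\in U_3$ and $(i,j)=(i_{ts},j_{ts})$, set
$$Y_{ts}=\widehat\omega_jX_{ti}(1-X_{tj})-\widehat\omega_iX_{tj}(1-X_{ti}),\qquad M_t=\frac{m-1}{K(K-1)}\sum_{s\ne s'}Y_{ts}Y_{ts'}\,e_{i_{ts}}e_{i_{ts'}}^\top .$$

5. Compute
$$W=\frac1{(\pi n)^2}\sum_{t\ne t'\in U_3}\langle M_t,M_{t'}\rangle,\qquad \widehat\Delta=\max\{W,0\}^{1/4}.$$
Reject if $\widehat\Delta>C_1\varepsilon_0$, where $C_1$ is the constant in Theorem 1.

---

The cost is one linear program and $O(nK^2)$ further operations.

**Pairing removes the ability.** Under (1) with $\omega=e^\theta$, the quantity

$$d_{tij}=\omega_jP_{ti}(1-P_{tj})-\omega_iP_{tj}(1-P_{ti})$$

vanishes for every $\zeta_t$. For general $P$ and $\omega$, averaging over the partner $j$ gives the *residual matrix* $D(P,\omega)$:

$$D_{ti}=b_tP_{ti}-a_t\omega_i(1-P_{ti}),\qquad a_t=\frac1m\sum_jP_{tj},\quad b_t=\frac1m\sum_j\omega_j(1-P_{tj}). \tag{2}$$

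Lemma 1 shows that $P$ is close to a Rasch matrix whenever $D$ is small.

**A second pair prevents cancellation.** Averaging single residuals estimates only the column means of $D$, in which the misfits of different users can cancel. Products of two residuals from one user estimate the off-diagonal entries of $D^\top D$. Consequently $W$ estimates $\|D\|_{(4)}^4$.

## 3 Main results

Section 3.1 treats arbitrary alternatives. Section 3.2 explains the role of four responses, and Section 3.3 treats structured alternatives.

### 3.1 Minimax separation rate

**Theorem 1.** *Suppose that $k\ge4$ under fixed-length sampling, or $k\ge2$ under Bernoulli sampling. There is a constant $C_1$ such that, for every $P\in[0,1]^{n\times m}$, both statements below hold with probability at least $1-\delta$.*

*(a) Some $R\in\mathcal R$ with item parameters $\log\widehat\omega$ satisfies $\|P-R\|_{(4)}\le C_1(\widehat\Delta+\varepsilon_0)$.*

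*(b) $\widehat\Delta\le C_1\big(\operatorname{dist}_{(4)}(P,\mathcal R_\kappa)+\varepsilon_0\big)$.*

The proof is in Appendix A. Under Bernoulli sampling, $k\ge2$ suffices because a constant fraction of users then give four responses.

By (b), the PP test has level $\delta$. By (a), it has power at least $1-\delta$ once $\operatorname{dist}_{(4)}(P,\mathcal R)>C_1(C_1+1)\varepsilon_0$. The next theorem, proved in Appendix B, shows that this is optimal.

**Theorem 2.** *Under the assumptions of Theorem 1, and for $m$ larger than a constant,*
$$\varepsilon^\star_{(4)}\asymp(nmp^2)^{-1/4}+m^{-1/4}.$$
*If also $np^2\le1$, then*
$$\varepsilon^\star_{\square}\asymp\varepsilon^\star_{(\infty)}\asymp\varepsilon^\star_{(4)}\asymp(nmp^2)^{-1/4}.$$
*The lower bounds hold even when the null is the single matrix with all entries $1/2$.*

**What a small statistic certifies.** The norm $\|\cdot\|_{(4)}$ dominates the cut norm. Part (a) therefore bounds the total misfit of every group of users on every set of items, whether or not the group is observed.

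**Sample size.** No condition such as $np\gtrsim\log n$ is needed. The results cover designs in which users and items both have bounded expected degree. The regime $np^2\le1$ is the one in which two items share at most one user on average.

**Comparison with estimation.** Item parameters can be estimated at rate $(np)^{-1/2}$, up to logarithms (Yang and Ma, 2024). For bounded $k$, a misfit of order $(np)^{-1/4}$ can go undetected. Moreover $N=k\cdot np$. In the sparse regime, giving longer tests to fewer users at a fixed total number of responses thus improves the testing rate, while the estimation rate stays the same.

### 3.2 Four responses are necessary, and characterize the Rasch model

This subsection uses fixed-length sampling. A *link* is a real-analytic, strictly increasing function $F:\mathbb R\to(0,1)$ with limits $0$ and $1$. An *$F$-matrix* has entries $F(\theta_i-\zeta_t)$.

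Consider testing the $F$-matrices with $\max_{t,i}|\theta_i-\zeta_t|\le M$ against all matrices at cut distance at least $\varepsilon$ from every $F$-matrix. Call $F$ *$k$-testable* if, for all $M,\varepsilon>0$, there are arbitrarily large $m$ and some $n\ge m$ for which a test has both error probabilities at most $1/4$. This is a weak requirement, since $n$ may be as large as we like.

**Theorem 3.**

*(a) No link is $k$-testable for $k\le3$.*

*(b) For $k\in\{4,5\}$, a link is $k$-testable if and only if $F(x)=\sigma(\lambda x+b)$ for some $\lambda>0$ and $b\in\mathbb R$.*

*(c) The probit link is not $k$-testable for any $k$.*

For the Rasch model, the failure at three responses already occurs for a very simple alternative.

**Proposition 1.** *Let $\mathcal A$ be the class of additive probability matrices $P_{ti}=x_t+y_i$. If $k\le3$ and $m$ is larger than a constant, then $\varepsilon^\star_\square(\mathcal A)\ge c$ for every $n\ge m$.*

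Both results are proved in Appendix C. The alternative in Proposition 1 has exactly the same population margins of order at most three as a Rasch model. So even with complete data, a perfect fit of these margins, which are the usual basis of limited-information tests, does not imply that the Rasch model holds approximately.

### 3.3 Root-mean-square rates for structured alternatives

Testing in RMS distance requires some structure. For example, a matrix $P$ of independent fair bits produces the same data as the constant matrix $1/2$. We consider three classes.

- $\mathcal P_r$ consists of the matrices of rank at most $r$. It contains the latent class models with $r$ classes.
- $\mathcal H_{\alpha,d}$ consists of the matrices $P_{ti}=f_i(\xi_t)$, where $\xi_t\in[0,1]^d$ and each $f_i$ has $\alpha$-Hölder norm at most a fixed $L\ge1$.
- $\mathcal M$ consists of the matrices whose columns are all nondecreasing under one ordering of the users. This is the monotone homogeneity model of Mokken (1971).

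**Theorem 4.** *Use fixed-length sampling with a fixed $k\ge4$. Suppose that $np^2\le1$, $2\le r\le N$, and $m$ is larger than a constant. Then*

$$\varepsilon^\star_{(2)}(\mathcal P_r)\asymp\Big(\frac rN\Big)^{1/4},\qquad \varepsilon^\star_{(2)}(\mathcal H_{\alpha,d})\asymp N^{-\frac{\alpha}{4\alpha+d}},\qquad \varepsilon^\star_{(2)}(\mathcal M)\asymp N^{-1/5}.$$

*The constants may also depend on $k,\alpha,d,L$. The PP test attains all three rates. When $np^2\le1$, its upper bounds hold for every sampling scheme in Theorem 1, with constants independent of $k$.*

The proof is in Appendix D. The test does not use $r$, $\alpha$ or $d$, so adaptation to them costs nothing in rate.

## 4 Discussion

The Rasch model can be estimated from two responses per user, but checking it takes four. With four, the unknown abilities do not affect the minimax rate. Several questions remain open.

- **Calibration.** Our threshold is conservative. A limiting null distribution for a studentized version of $W$ would give practical $p$-values.
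- **Very sparse Bernoulli sampling.** When $mp\to0$, users with four responses become rare. We have not determined the rate there.
- **Other links.** Lemma 7 gives a necessary condition for $k$-testability. We do not know which links are testable when $k\ge6$.
- **Long tests.** The lower bounds of Theorem 4 are for fixed $k$. When abilities can be estimated accurately, the rate against $\mathcal M$ may change.

## A Analysis

We first record two consequences of the sampling assumptions: $K\ge k/3$, and $\pi$ is bounded below by an absolute constant. The second is immediate for fixed length. Under Bernoulli sampling with $k\ge4$, it holds because a binomial median is at least $\lfloor k\rfloor$. For $2\le k<4$, it holds because $\mathbb P(\mathrm{Bin}(m,2/m)\ge4)$ is positive for $m\ge4$ and has a positive limit.

### A.1 Reduction to the residual matrix

**Lemma 1.** *Let $\omega\in\Omega$ and $D=D(P,\omega)$.*

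*(a) The matrix $R_{ti}=a_t\omega_i/(b_t+a_t\omega_i)$ lies in $\mathcal R$ and has item parameters $\log\omega$. It satisfies $\|P-R\|_{(q)}\le\kappa^9\|D\|_{(q)}$ for $q\in\{2,4\}$.*

*(b) If $R^\star\in\mathcal R$ has item parameters $\log\omega^\circ$, then $\|D\|_{(4)}\le C\|P-R^\star\|_{(4)}+2|\omega-\omega^\circ|_2$.*

*Proof.* (a) Take $\zeta_t=\log(b_t/a_t)$. By (2),
$$D_{ti}=(b_t+a_t\omega_i)(P_{ti}-R_{ti}).$$
Put $\gamma=\kappa^3$ and $g_t=b_t+a_t\gamma\ge1/\gamma$. Then
$$\frac1{b_t+a_t\omega_i}=\frac1{g_t}\sum_{l\ge0}\Big(\frac{a_t\gamma}{g_t}\Big)^l\Big(1-\frac{\omega_i}\gamma\Big)^l,$$
where $0\le a_t\gamma/g_t\le1$ and $0\le1-\omega_i/\gamma\le1-\gamma^{-2}$. Thus $P-R$ is a sum of copies of $D$, each multiplied on both sides by diagonal matrices. The $l$-th term has norm at most $\gamma(1-\gamma^{-2})^l\|D\|_{(q)}$. Summing over $l$ gives the factor $\gamma^3$.

(b) Write
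$$D=\operatorname{diag}(b)P+\operatorname{diag}(a)P\operatorname{diag}(\omega)-a\omega^\top. \tag{3}$$
First replace $P$ by $R^\star$ while keeping $a$ and $b$ fixed. This changes $D$ by at most $C\|P-R^\star\|_{(4)}$ in the norm $\|\cdot\|_{(4)}$. Next replace $a,b$ by their values $a^\star,b^\star$ at $R^\star$. The RMS size of this change is at most
$$C(|a-a^\star|_2+|b-b^\star|_2)\le C\|P-R^\star\|_{(\infty)}.$$
Finally, $D(R^\star,\cdot)$ is linear and vanishes at $\omega^\circ$. So the $(t,i)$ entry of $D(R^\star,\omega)$ is at most $|\omega-\omega^\circ|_1+|\omega_i-\omega_i^\circ|$ in absolute value. ∎

### A.2 The random groups

Let $Z_t$ be the $m\times m$ matrix with entries $P_{ti}(1-P_{tj})$. Write $D_t\in\mathbb R^m$ for row $t$ of $D(P,\omega)$.

**Lemma 2.** *With probability at least $1-\delta/3$, for $g=1,2$ and simultaneously for all $\omega\in\Omega$,*
$$\Big\|\frac1{\pi nm}\sum_{t\in U_g}Z_t-\frac1{nm}\sum_tZ_t\Big\|_{\mathrm F}\le\frac C{\sqrt n},\qquad \Big\|\frac1{\pi nm}\sum_{t\in U_3}D_tD_t^\top-\frac{D^\top D}{nm}\Big\|_{\mathrm F}\le\frac C{\sqrt n}.$$

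*Proof.* For each $g$, the events $\{t\in U_g\}$ are independent and have probability $\pi$. For fixed arrays $H_t$ with $|H_t|_2\le1$, it follows that
$$\mathbb E\Big|\frac1{\pi n}\sum_{t\in U_g}H_t-\frac1n\sum_tH_t\Big|_2^2\le\frac1{\pi n}.$$
Apply Markov's inequality with $H_t=Z_t$ and with $H_t=Z_t\otimes Z_t$. The first choice gives the first claim.

For the second claim, note that $D_t=\mathcal L(Z_t/m,\omega)$. The linear map $Z\mapsto\mathcal L(Z/m,\omega)$ has norm at most $2\kappa^3$ with respect to $|\cdot|_2$. Its tensor square sends $Z_t\otimes Z_t$ to $D_tD_t^\top$ and has norm at most $4\kappa^6$, for every $\omega\in\Omega$. ∎

In the rest of this appendix we condition on groups satisfying Lemma 2. Users remain independent, and the $2K$ selected items of each retained user form a uniformly random tuple of distinct items.

### A.3 The pilot estimator

**Lemma 3.** *Let $R^\star\in\mathcal R_\kappa$ and $\eta=\|P-R^\star\|_{(4)}+(np)^{-1/2}+m^{-1}$. With probability at least $1-\delta/3$, we have $\|D(P,\widehat\omega)\|_{(4)}\le C\eta$.*

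*Proof.* Let $\theta,\zeta$ be the parameters of $R^\star$. Put $\omega^\star_i=e^{\theta_i-\zeta_1}\in[\kappa^{-1},\kappa]$ and
$$A^\star=\frac1{nm}R^{\star\top}(\mathbf 1\mathbf 1^\top-R^\star).$$
The entries of $A^\star$ lie in $[c/m,1/m]$. The weights $w_{ij}=A^\star_{ij}\omega^\star_j$ are symmetric, so $\mathcal L(A^\star,\omega^\star)=0$.

The mean of $\widehat A_g$ is $(\pi nm)^{-1}\sum_{t\in U_g}Z_t$ with its diagonal removed. Lemma 2 therefore gives
$$\|\mathbb E\widehat A_g-A^\star\|\le C\eta. \tag{4}$$

*First stage.* Fix $x,y\in\{\pm1\}^m$ and consider
$$\sum_{t\in U_1}\sum_s y_{i_{ts}}x_{j_{ts}}X_{ti_{ts}}(1-X_{tj_{ts}}).$$
Reveal the items one at a time, and then the responses. This takes at most $4nK$ steps. Two choices of the next item can be coupled by a transposition, which alters at most two pairs. Hence each martingale increment is at most $4$ in absolute value.

By Azuma's inequality and a union bound over the $4^m$ choices of $(x,y)$, all these sums are within $C\sqrt{nKm}$ of their means, with probability at least $1-\delta/6$. By convexity, the same holds for $x,y\in[-1,1]^m$. Since $\sqrt{m/(nK)}\le C(np)^{-1/2}$, this and (4) give
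$$\sup_{\omega\in[\kappa^{-1},\kappa]^m}|\mathcal L(\widehat A_1-A^\star,\omega)|_1\le C\eta .$$
Comparing $\widetilde\omega$ with the feasible point $\omega^\star$ yields $|\mathcal L(A^\star,\widetilde\omega)|_1\le C\eta$.

Now let $x_i=\widetilde\omega_i/\omega^\star_i$, let $\lambda$ be the average of the $x_i$, and let $y_i=\operatorname{sign}(x_i-\lambda)$. Then $\mathcal L(A^\star,\widetilde\omega)_i=\sum_jw_{ij}(x_j-x_i)$. Each product $(x_i-x_j)(y_i-y_j)$ is nonnegative, so
$$|\mathcal L(A^\star,\widetilde\omega)|_1\ge\frac1{2m}\sum_{i,j}w_{ij}(x_i-x_j)(y_i-y_j)\ge c\,|x-\lambda\mathbf 1|_1 .$$
Thus $\omega^\circ=\lambda\omega^\star$ satisfies $|\widetilde\omega-\omega^\circ|_1\le C\eta$. It also lies in $\Omega$, because $\lambda\in[\kappa^{-2},\kappa^2]$.

*Second stage.* Condition on $\widetilde\omega$. Put $u=\widehat A_2\widetilde\omega$, $v=\widehat A_2^\top\mathbf 1$ and $v^\star=A^{\star\top}\mathbf 1$. A user contributes to a given coordinate of $u$ or $v$ with probability at most $K/m$, and contributes at most $Cm/(nK)$. So each coordinate has variance at most $C/(np)$. By (4) and Markov's inequality, with probability at least $1-\delta/6$,
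$$|u-A^\star\widetilde\omega|_2+|v-v^\star|_2\le C\eta .$$

Every coordinate of $A^\star(\widetilde\omega-\omega^\circ)$ is at most $|\widetilde\omega-\omega^\circ|_1$ in absolute value, and $A^\star\omega^\circ=\omega^\circ\circ v^\star$. Hence the errors $\tau_i=|u_i-\omega^\circ_iv_i|$ satisfy $|\tau|_2\le C\eta$.

By the definition of $\widehat\omega_i$, we have $|u_i-\widehat\omega_iv_i|\le\tau_i$. Therefore
$$v_i^\star\,|\widehat\omega_i-\omega_i^\circ|\le2\tau_i+\kappa^3|v_i-v_i^\star| .$$
Since $v_i^\star\ge c$, we obtain $|\widehat\omega-\omega^\circ|_2\le C\eta$. Lemma 1(b) completes the proof. ∎

### A.4 Concentration of the statistic

**Lemma 4.** *With probability at least $1-\delta/3$, we have $\big|\widehat\Delta-\|D(P,\widehat\omega)\|_{(4)}\big|\le C\varepsilon_0$.*

*Proof.* Condition also on $\widehat\omega$, and write $D=D(P,\widehat\omega)$. Let $G_t=\mathbb EM_t$ and $G=(\pi n)^{-1}\sum_{t\in U_3}G_t$.

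*Mean.* The diagonal of $G_t$ is zero. For $i\ne i'$, the number $m(G_t)_{ii'}$ is the average of $d_{tij}d_{ti'j'}$ over distinct $j,j'\notin\{i,i'\}$. This average equals $D_{ti}D_{ti'}+O(1/m)$. Hence
$$\|G_t\|_{\mathrm F}\le C,\qquad \|G_t-D_tD_t^\top/m\|_{\mathrm F}\le Cm^{-1/2}.$$
Since $\|D^\top D\|_{\mathrm F}/(nm)=\|D\|_{(4)}^2$ and $n\ge m$, Lemma 2 gives
$$\big|\|G\|_{\mathrm F}-\|D\|_{(4)}^2\big|\le C\varepsilon_0^2. \tag{5}$$
Also $\mathbb EW=\|G\|_{\mathrm F}^2+O(1/n)$.

*Variance.* For a fixed matrix $B$, Jensen's inequality over $(s,s')$ gives
$$\mathbb E\langle M_t,B\rangle^2\le Cm^2\,\mathbb EB_{i_{t1}i_{t2}}^2\le C\|B\|_{\mathrm F}^2 .$$

For $t\ne t'$, let $J$ be the number of items common to $\{i_{ts}\}_s$ and $\{i_{t's}\}_s$, and put $\mu=K^2/m$. Then $|\langle M_t,M_{t'}\rangle|\le C\mu^{-2}J(J-1)$. The variable $J$ is hypergeometric, and its $l$-th factorial moment is at most $\mu^l$. It follows that
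$$\mathbb E\langle M_t,M_{t'}\rangle^2\le C\mu^{-4}(\mu^2+\mu^4).$$

The Hoeffding decomposition and the bound $n\mu\ge N/9$ now give
$$\begin{aligned}\operatorname{Var}W&\le\frac C{n^4}\Big[\sum_t\mathbb E\Big\langle M_t,\sum_{t'\ne t}G_{t'}\Big\rangle^2+\sum_{t\ne t'}\mathbb E\langle M_t,M_{t'}\rangle^2\Big]\\&\le C\Big(\frac{\|G\|_{\mathrm F}^2}n+\frac1{N^2}+\frac1{n^2}\Big).\end{aligned}$$

By Chebyshev's inequality, with probability at least $1-\delta/3$,
$$\big|\widehat\Delta^4-\|G\|_{\mathrm F}^2\big|\le C\big(\varepsilon_0^2\|G\|_{\mathrm F}+\varepsilon_0^4\big).$$
Treating the cases $\|G\|_{\mathrm F}\ge\varepsilon_0^2$ and $\|G\|_{\mathrm F}<\varepsilon_0^2$ separately, we get $|\widehat\Delta^2-\|G\|_{\mathrm F}|\le C\varepsilon_0^2$. Combine this with (5) and use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. ∎

### A.5 Proof of Theorem 1

Lemmas 1(a) and 4 give part (a). For part (b), apply Lemma 3 to a nearest point $R^\star\in\mathcal R_\kappa$, and then Lemma 4. Since $n\ge m$, we have $(np)^{-1/2}\le N^{-1/4}\le\varepsilon_0$, and clearly $m^{-1}\le\varepsilon_0$. The three failure probabilities sum to at most $\delta$. ∎

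## B Lower bounds

Each lower bound uses a prior supported on the null and a second prior that lies in the alternative with probability at least $7/8$. If the two laws of the data are within $1/8$ in total variation, the two worst-case errors of any test sum to at least $3/4>2\delta$.

### B.1 Two general lemmas

For $V=(v_{il})\in\{\pm1\}^{m\times r}$ and $T\subseteq[m]$, write $v_{T,l}=\prod_{i\in T}v_{il}$.

**Lemma 5.** *Let $Q$ be a law for the data of one user. For each $V$, let $Q_V$ have density $1+g_V$ with respect to $Q$, where*
$$g_V=\sum_{l=1}^r\sum_{|T|\ge2}v_{T,l}\,f_{l,T}$$
*and the functions $f_{l,T}$ do not depend on $V$. Suppose that for some $\beta\le1/4$, all $l$, all $j\ge2$, and all coefficients $c_T$,*
$$\mathbb E_Q\Big(\sum_{|T|=j}c_Tf_{l,T}\Big)^2\le\frac1{r^2}\Big(\frac\beta m\Big)^j\sum_{|T|=j}c_T^2. \tag{6}$$
*There is an absolute constant $c_1>0$ such that $n\beta^2\le c_1mr$ implies $\mathrm{TV}(\mathbb E_VQ_V^{\otimes n},Q^{\otimes n})\le1/8$ for uniformly random $V$.*

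*Proof.* Norms and inner products of the $g_V$ are taken in $L^2(Q)$. The monomials $v_{T,l}$ are orthonormal, so (6) gives
$$\mathbb E_V\|g_V\|^2\le\frac1r\sum_{j\ge2}\frac{\beta^j}{j!}\le\frac{\beta^2}r .$$
Hence the set $\mathcal V=\{V:\|g_V\|^2\le B\beta^2/r\}$ has probability at least $1-1/B$.

Fix $V'\in\mathcal V$ and let $V$ be uniform. Then $n\langle g_V,g_{V'}\rangle=\sum_lH_l$, where $H_l$ has mean zero and depends only on column $l$ of $V$. By (6) and duality, the degree-$j$ part $H_{l,j}$ has a coefficient vector of Euclidean norm
$$s_j\le\frac{n\|g_{V'}\|}r\Big(\frac\beta m\Big)^{j/2}.$$

Hypercontractivity (O'Donnell, 2014, Theorem 9.21) states that a polynomial of degree $j$ in independent signs has $L^q$ norm at most $(q-1)^{j/2}$ times its $L^2$ norm, for $q\ge2$. Cauchy–Schwarz also gives $|H_{l,j}|\le m^{j/2}s_j$. Therefore
$$\|H_{l,j}\|_{L^q}\le\min\{q,m\}^{j/2}s_j\le q\,m^{j/2-1}s_j .$$
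Summing over $j\ge2$ yields $\|H_l\|_{L^q}\le q\tau$, where
$$\tau=\frac{2\sqrt B\,n\beta^2}{mr^{3/2}}\le\frac{2c_1\sqrt B}{\sqrt r}.$$

If $e\tau\le1/2$, then $\mathbb Ee^{H_l}\le1+\sum_{q\ge2}(e\tau)^q\le\exp(2e^2\tau^2)$. By independence of the columns,
$$\mathbb E_V(1+\langle g_V,g_{V'}\rangle)^n\le\exp(8e^2Bc_1^2).$$
The integrand is nonnegative. So the mixture obtained by conditioning $V$ on $\mathcal V$ satisfies
$$1+\chi^2\le(1-1/B)^{-1}\exp(8e^2Bc_1^2).$$
The total variation distance in the lemma is at most $1/B+\frac12\sqrt{\chi^2}$. Choose $B$ large and then $c_1$ small. ∎

Let $\mathcal O$ be the set of matrices in which any two columns are comparable entrywise. It contains $\mathcal R$ and all $F$-matrices.

**Lemma 6.**

*(a) Let $I,I'$ be sets of at least $c_0n$ users, and let $J,J'$ be sets of at least $c_0m$ items. Suppose that for $i\in J$ and $j\in J'$, the difference $P_{ti}-P_{tj}$ is at least $h$ on $I$ and at most $-h$ on $I'$. Then $\operatorname{dist}_\square(P,\mathcal O)\ge c_0^2h/4$.*

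*(b) Let $P$ have i.i.d. rows with $|P_{ti}-P_{tj}|\le2h$ and $\mathbb E(P_{ti}-P_{tj})_+^2\ge c_0\rho_{ij}h^2$. Suppose that the numbers $\rho_{ij}=\rho_{ji}$ have average at least $1/4$. Then $\operatorname{dist}_{(2)}(P,\mathcal O)^2\ge c_0h^2/32$ with probability at least $1-n^2e^{-cn}$, where $c>0$ depends only on $c_0$.*

*Proof.* Fix $R\in\mathcal O$ and put $E=P-R$.

(a) Match $\lceil c_0m\rceil$ items of $J$ with items of $J'$. By symmetry, we may assume that $R_{\cdot i}\le R_{\cdot j}$ for at least half of the matched pairs $(i,j)$. Summing $E_{ti}-E_{tj}$ over these pairs and over $t\in I$ gives at least $c_0^2nmh/2$. This sum is a difference of two block sums of $E$.

(b) If $R_{\cdot i}\le R_{\cdot j}$, then $(P_{ti}-P_{tj})_+\le|E_{ti}-E_{tj}|$ for all $t$. Hence
$$4\|E\|_{(2)}^2\ge\frac1{m^2}\sum_{i,j}\min\Big\{\frac1n\sum_t(P_{ti}-P_{tj})_+^2,\ \frac1n\sum_t(P_{tj}-P_{ti})_+^2\Big\}.$$
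The right side does not depend on $R$. By Hoeffding's inequality and a union bound over $m^2\le n^2$ pairs, with the stated probability every inner average is at least its mean minus $c_0h^2/8$. ∎

For uniform $V$, let $\rho_{ij}$ be the fraction of indices $l$ with $v_{il}\ne v_{jl}$. Its average over $(i,j)$ is $\frac12(1-r^{-1}\sum_l\bar v_l^2)$, where $\bar v_l$ is the mean of column $l$. By Markov's inequality, this average is at least $1/4$ with probability at least $1-2/m$. We apply Lemma 6(b) conditionally on such a $V$.

### B.2 Proof of Theorem 2

The upper bounds follow from Theorem 1 and the ordering of the norms. Note that $np^2\le1$ means $N\le m$.

For the lower bounds, draw $V$ uniformly. Independently for each user, draw a uniform sign $u_t$ and a uniform $l_t\in[r]$. Set
$$P_{ti}=\tfrac12+h\,u_t\,v_{il_t}. \tag{7}$$
Let $Q$ be the law under the constant matrix $1/2$. The density of one user's data given $V$ has the form in Lemma 5, with
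$$f_{l,T}=\frac{(2h)^{|T|}}r\,\mathbf 1\{T\subseteq S\}\prod_{i\in T}(2X_i-1)$$
for even $|T|$, and $f_{l,T}=0$ for odd $|T|$. For fixed $l$ these functions are orthogonal. Under both sampling schemes $\mathbb P(T\subseteq S)\le p^{|T|}$. So (6) holds with $\beta=4kh^2$, and Lemma 5 applies whenever
$$kh^2\le\tfrac1{16}\qquad\text{and}\qquad 16Nh^4\le c_1r. \tag{8}$$

Take $r=1$ and $h=cN^{-1/4}$. Then $kh^2=c^2\sqrt{m/n}$, so (8) holds for small $c$. For large $m$, with probability at least $7/8$ each sign occurs for at least a quarter of the users and a quarter of the items. Lemma 6(a) then gives $\operatorname{dist}_\square(P,\mathcal R)\ge ch$. This proves $\varepsilon^\star_\square\ge cN^{-1/4}$, and the same bound follows for the larger norms.

Finally, let the entries of $P$ be independent fair bits. The data have exactly the null law. Lemma 6(b) gives $\operatorname{dist}_{(2)}(P,\mathcal R)\ge c$ with high probability. Since $\|A\|_{(4)}\ge m^{-1/4}\|A\|_{(2)}$, we get $\varepsilon^\star_{(4)}\ge cm^{-1/4}$. ∎

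## C Proofs for Section 3.2

### C.1 Testability forces an algebraic curve

For $a>0$, let $\mathcal C_a=\{(F(z),F(z+a)):z\in\mathbb R\}$.

**Lemma 7.** *If $F$ is $k$-testable, then for every $a>0$ some nonzero polynomial of degree at most $k/2$ vanishes on $\mathcal C_a$.*

*Proof.* Give $\lfloor m/2\rfloor$ items difficulty $0$ and the rest difficulty $a$. Let the $-\zeta_t$ be independent and uniform on $[0,1]$. Each row of $P$ is described by a random point $(x,y)\in\mathcal C_a$. The law of $k$ responses depends on the distribution of this point only through its moments of order at most $k$.

Let $\mathcal K$ be the convex set of such moment vectors of all probability measures on $[0,1]^2$. Suppose that our moment vector is interior to $\mathcal K$. Then, for some $c_0>0$ and some probability measure $\nu$, it is also the moment vector of
$$c_0\delta_{(1,0)}+c_0\delta_{(0,1)}+(1-2c_0)\nu .$$
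Drawing the rows from this measure leaves the law of the data unchanged. By Lemma 6(a), the resulting matrix is at a fixed positive cut distance from every $F$-matrix, with probability tending to one as $n\to\infty$. This contradicts testability.

So the moment vector lies on the boundary of $\mathcal K$. A supporting hyperplane gives a nonzero polynomial $g$ of degree at most $k$ that is nonnegative on the square and has mean zero. It vanishes on an arc of $\mathcal C_a$, and by analyticity on all of $\mathcal C_a$. The curve lies in the open square, so $\nabla g$ also vanishes on it.

Let $f$ be a nonzero polynomial of least degree vanishing on $\mathcal C_a$. It is irreducible by analyticity. By Bézout's theorem, it divides every polynomial vanishing on $\mathcal C_a$. Write $g=fg_1$. Then $g_1\nabla f=0$ on the curve. By minimality of the degree, $\nabla f$ is not identically zero there. Hence $g_1$ vanishes on the curve, so $f^2$ divides $g$. ∎

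### C.2 Proof of Theorem 3

**Part (a).** The closure of $\mathcal C_a$ contains $(0,0)$ and $(1,1)$, while $\mathcal C_a$ lies strictly above the diagonal. It is therefore not contained in a line, and Lemma 7 applies.

**Part (c).** Let $\Phi$ be the normal distribution function. As $z\to-\infty$,
$$\log\big[\Phi(z)^i\Phi(z+a)^j\big]=-(i+j)z^2/2-jaz+O(\log|z|).$$
In any nonzero polynomial, one monomial thus dominates all the others along $\mathcal C_a$. So no nonzero polynomial vanishes on the curve.

**Part (b).** Theorem 1 shows that logistic links are testable. Conversely, suppose that $F$ is $k$-testable with $k\le5$. By Lemma 7, each $\mathcal C_a$ lies on a conic. The conic is nonsingular, because the curve is analytic and not contained in a line.

Define $\phi_a:(0,1)\to(0,1)$ by $\phi_a(F(z))=F(z+a)$. Its graph is $\mathcal C_a$, and $\phi_{a+b}=\phi_a\circ\phi_b$.

*Tangents at the endpoints.* The conic passes through $(0,0)$ and $(1,1)$. The diagonal meets it at both points and so is tangent at neither.

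A nonsingular conic has contact of order exactly two with each tangent. So as $x\to0$, either $\phi_a(x)\asymp x$, or the tangent is vertical and $\phi_a(x)\asymp x^{1/2}$. The second case would give $\phi_{2a}(x)\asymp x^{1/4}$, which is impossible. Hence $1<\phi_a'(0)<\infty$.

This slope is multiplicative in $a$, and hence increasing. It therefore equals $e^{\lambda a}$ for some $\lambda>0$. In the same way, $\phi_a'(1)=e^{-\mu a}$ for some $\mu>0$. A nonsingular conic through these two points with these two tangents has an equation
$$(y-e^{\lambda a}x)\big(1-y-e^{-\mu a}(1-x)\big)=\gamma_a(y-x)^2. \tag{9}$$

*The limit $a\to\infty$.* We have $\phi_1^{-1}(x)=e^{-\lambda}x(1+O(x))$, and the iterates of $\phi_1^{-1}$ tend to zero geometrically. So the classical Koenigs limit
$$u(y)=\lim_{j\to\infty}e^{\lambda j}\phi_j^{-1}(y)$$
exists in $(0,\infty)$, where $j$ runs through the integers. Since the maps commute, $u(\phi_b(y))=e^{\lambda b}u(y)$. Thus $u(F(z))$ is a positive multiple of $e^{\lambda z}$.

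In (9), fix $y$, put $a=j$ and $x=\phi_j^{-1}(y)$, and let $j\to\infty$. The left side converges to $(y-u(y))(1-y)$. So $\gamma_j$ converges to some $\gamma$, and $(y-u(y))(1-y)=\gamma y^2$ for all $y$. With $s=1+\gamma$, this reads
$$u(y)=\frac{y(1-sy)}{1-y}.$$
The same argument for the link $1-F(-z)$ gives a function
$$w(y)=\frac{(1-y)\big(1-s'(1-y)\big)}y$$
such that $w(F(z))$ is a positive multiple of $e^{-\mu z}$.

*Conclusion.* The product $u^\mu w^\lambda$ is a positive constant. As $y\to0$, we have $u\sim y$ and $w\to\infty$. Thus $s'\ne1$ and $w\sim(1-s')/y$, which forces $\lambda=\mu$. Then
$$uw=(1-sy)\big(1-s'(1-y)\big)$$
is a nonzero constant, so $s=s'=0$. Hence $F(z)/(1-F(z))$ is a positive multiple of $e^{\lambda z}$. ∎

### C.3 Proof of Proposition 1

Put $\eta_0=\min\{1/4,\ \sigma(\log\kappa)-1/2\}$. Let $g_i=1$ for $\lfloor m/2\rfloor$ items and $g_i=-1$ for the rest. Consider
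$$P_{ti}=\tfrac12+\tfrac{\eta_0}2(u_t+g_i)$$
with independent $u_t$.

Under the null, let $u_t$ be a uniform sign. Then $\operatorname{logit}P_{ti}=\frac12(u_t+g_i)\operatorname{logit}(\frac12+\eta_0)$, so $P\in\mathcal R_\kappa$. Under the alternative, let $u_t$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. The two laws of $u_t$ have the same first three moments. They therefore give the same law of the data when $k\le3$.

It remains to bound the distance of the alternative from $\mathcal R$. With high probability, each value of $u_t$ is taken by at least $n/8$ users. Let $R\in\mathcal R$ and $\varepsilon=\|P-R\|_\square$. In each class of users choose one whose ability under $R$ is a median. In each class of items choose one whose difficulty is a median.

Consider a chosen entry $R_{ti}$ and the block of $P$ containing it, on which $P$ is constant. By monotonicity, $R_{ti}$ lies between the averages of $R$ over two sub-blocks, each containing at least a quarter of that block. Hence $|R_{ti}-P_{ti}|\le C\varepsilon$ at all chosen entries.

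For small $\varepsilon$ these entries of $R$ lie in $(0,1)$, and the logit difference between the two chosen items is the same for all chosen users. Under $P$, this difference is strictly larger at $u_t=\sqrt2$ than at $u_t=0$, because the derivative of the logit increases with the distance from $1/2$. Therefore $\varepsilon\ge c$. ∎

## D Proofs for Section 3.3

### D.1 Upper bounds in Theorem 4

Suppose that the events of Lemmas 2 and 4 hold and that the test does not reject. Since $N\le m$, the matrix $D=D(P,\widehat\omega)$ satisfies $\|D\|_{(4)}^2\le CN^{-1/2}$. Let $R$ be the matrix in Lemma 1(a). It suffices to bound $\|P-R\|_{(2)}$ by the claimed rates.

**Low rank and smooth models.** Suppose that $P$ is within RMS distance $\tau$ of a matrix of rank $r$. By (3), $D$ is within $C\tau$ of a matrix of rank at most $2r+1$. Apply Cauchy–Schwarz to its top $2r+1$ squared singular values, and the Eckart–Young theorem to the rest. With Lemma 1(a), this gives
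$$\|P-R\|_{(2)}^2\le C\|D\|_{(2)}^2\le C\big(\sqrt{r/N}+\tau^2\big).$$
For $\mathcal P_r$, take $\tau=0$. For $\mathcal H_{\alpha,d}$, piecewise Taylor approximation on a common grid gives $\tau\le Cr^{-\alpha/d}$. Take $r=\lceil N^{d/(4\alpha+d)}\rceil$.

**Monotone models.** Apply the following lemma with $r=\lceil N^{1/5}\rceil$, together with Lemma 1(a).

**Lemma 8.** *Let $P\in\mathcal M$ and $\omega\in\Omega$, and let $R$ be as in Lemma 1(a). For every integer $r\ge1$, the matrix $E=P-R$ satisfies*
$$\|E\|_{(2)}^2\le C\big(\sqrt r\,\|E\|_{(4)}^2+r^{-2}\big).$$

*Proof.* Order the users so that every column of $P$ is nondecreasing. Then $a_t$ is nondecreasing and $|b_t-b_{t'}|\le\kappa^3|a_t-a_{t'}|$. The denominators in $R$ are at least $\kappa^{-3}$, so
$$|R_{ti}-R_{t'i}|\le C|a_t-a_{t'}|. \tag{10}$$

Regard $a$ and the columns $P_i,R_i,E_i$ as step functions on $[0,1]$, with one step of length $1/n$ per user. Let $\nu$ be the Stieltjes measure of $a$ plus unit masses at $0$ and $1$. Its total mass is at most $3$.

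*An adaptive partition.* We use the bisection scheme of Birman and Solomyak (1967). For a dyadic interval $I$, let $I^*$ be the closed interval with the same center and three times the length. Starting from $[0,1]$, bisect $I$ whenever $|I|\,\nu(I^*)^2>r^{-3}$.

At level $j$ we have $\sum_I\nu(I^*)\le12$. So at most $\min\{2^j,\ 12(r^3/2^j)^{1/2}\}$ intervals are bisected at that level. Summing over $j$, the process ends with a partition $\mathcal I$ into $O(r)$ intervals, and
$$\sum_{I\in\mathcal I}|I|\,\nu(I^*)^2\le Cr^{-2}.$$

*A pointwise bound.* Suppose that $I\in\mathcal I$ touches neither endpoint. Let $I^-$ and $I^+$ be its left and right neighbors of the same length, and write $\bar E_{i,J}$ for the average of $E_i$ over $J$. Monotonicity of $P_i$ and (10) give, for $x\in I$,
$$\bar E_{i,I^-}-C\nu(I^*)\le E_i(x)\le\bar E_{i,I^+}+C\nu(I^*).$$
If $I$ touches an endpoint, then $|E_i(x)|\le1\le\nu(I^*)$.

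Let $\mathcal J$ be the set of all the neighbors used. It contains $O(r)$ dyadic intervals, each used at most twice. Squaring, integrating and averaging over items gives
$$\|E\|_{(2)}^2\le Cr^{-2}+\frac Cm\sum_i\sum_{J\in\mathcal J}|J|\,\bar E_{i,J}^2 .$$

*The last term.* Put $\varphi_J=|J|^{-1/2}\mathbf 1_J$. Up to the factor $C$, the last term is the inner product in $L^2([0,1]^2)$ of the kernels
$$\frac1m\sum_iE_i\otimes E_i\qquad\text{and}\qquad\sum_{J\in\mathcal J}\varphi_J\otimes\varphi_J .$$
The first has norm $\|E\|_{(4)}^2$. Dyadic intervals are nested or disjoint, and $\langle\varphi_J,\varphi_{J'}\rangle^2=|J|/|J'|$ when $J\subseteq J'$. So the second has squared norm at most $3|\mathcal J|$. Cauchy–Schwarz finishes the proof. ∎

### D.2 Lower bounds in Theorem 4

Constants here may depend on $k,\alpha,d,L$.

**Low rank.** Use the prior (7) with $r-1$ in place of $r$, so that $P\in\mathcal P_r$. Take $h=c(r/N)^{1/4}$. Since $r\le N$, condition (8) holds for small $c$. Lemma 6(b) gives RMS distance at least $ch$ from $\mathcal R$ with high probability.

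**Smooth models.** Use (7) with $r=\lceil N^{d/(4\alpha+d)}\rceil$ and $h=cr^{-\alpha/d}$. Again (8) holds for small $c$.

To see that $P\in\mathcal H_{\alpha,d}$, place $2r$ disjoint smooth bumps of width comparable to $r^{-1/d}$ in $[0,1]^d$, one for each pair $(u,l)$. Let $f_i$ equal $1/2$ plus these bumps, with signed heights $huv_{il}$. Put $\xi_t$ at the center of bump $(u_t,l_t)$. For small $c$, each $f_i$ has Hölder norm at most $L$. Lemma 6(b) again gives RMS distance at least $ch$.

**Monotone models.** Let $\psi$ be the $k$-th derivative of $x^{k+1}(1-x)^{k+1}$ on $[0,1]$, scaled to have maximum absolute value one. It vanishes at both endpoints and is orthogonal to all polynomials of degree less than $k$. In particular, it takes both signs.

With $\eta_0$ as in Section C.3, divide $[\frac12-\eta_0,\frac12+\eta_0]$ into $r$ equal intervals. Let $\psi_l$ be $\psi$ transported affinely to the $l$-th interval, and zero elsewhere. Draw the $\xi_t$ independently and uniformly from the whole interval. Compare the priors
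$$P_{ti}=\xi_t\qquad\text{and}\qquad P_{ti}=\xi_t+h\sum_{l=1}^rv_{il}\,\psi_l(\xi_t),$$
where $r=\lceil N^{1/5}\rceil$, $h=c/r$, and $V$ is uniform.

The first prior is supported on $\mathcal R_\kappa$. For small $c$, the perturbation in the second is $1$-Lipschitz in $\xi_t$ and vanishes at the endpoints. So the second prior is supported on $\mathcal M$.

Let $Q$ be the law of one user's data under the first prior. Given $S$, each response pattern $x$ has probability $Q(x\mid S)\ge4^{-k}$. Expanding the product over items, and using that the $\psi_l$ have disjoint supports, gives a density of the form $1+\sum_l\sum_{T\ne\emptyset}v_{T,l}f_{l,T}$, with
$$f_{l,T}=\frac{\mathbf 1\{T\subseteq S\}\prod_{i\in T}(2x_i-1)}{Q(x\mid S)}\ \mathbb E_\xi\Big[(h\psi_l(\xi))^{|T|}\prod_{i\in S\setminus T}\xi^{x_i}(1-\xi)^{1-x_i}\Big].$$

For $|T|=1$, the expectation is zero, because the product is a polynomial of degree $k-1$ in $\xi$. For $|T|\ge2$, we have $|f_{l,T}|\le4^kh^{|T|}/r$. At most $2^k$ sets $T$ lie in $S$, and $\mathbb P(T\subseteq S)\le p^{|T|}$. By Cauchy–Schwarz, (6) holds with $\beta=32^kkh^2$.

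Since $Nh^4\le c^4r$, Lemma 5 applies for small $c$. Because $\psi$ takes both signs, Lemma 6(b) shows that with high probability the second prior is at RMS distance at least $ch\asymp N^{-1/5}$ from $\mathcal R$. This completes the proof of Theorem 4. ∎
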